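# PAC Verification of Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutreja and Shafer (2023) extended PAC verification to general statistical tasks. Among their examples are tasks on an $n$-vertex graph of bounded degree that is seen through random edges, where an untrusted prover reduces the number of samples from $n$ to $\sqrt n$. We ask which tasks keep this saving when the degree is large, and we answer the question for every finite-valued constraint satisfaction problem.

First, if the basic linear programming relaxation is exact, then $O(\sqrt n/\varepsilon^2)$ samples suffice at every degree. This is optimal unless the problem is trivial. Second, if the relaxation is not exact, then verification at degree $d$ takes $\Theta(\min\{\sqrt{nd},n\}/\varepsilon^2)$ samples. Thus, at unbounded degree, a prover gives a quadratic saving for the polynomial-time problems and at most a constant factor for the NP-hard ones, although no party is computationally limited. Third, we classify approximate verification. At unbounded degree, every approximation ratio costs $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$ samples, and the last regime begins exactly at the integrality gap.

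## 1 Introduction

Exhibiting a good solution to an optimization problem is one task, and convincing a skeptic that no better solution exists is another. For minimum cut there is a short proof of optimality, namely a flow of the same value. For maximum cut there is none, unless $\mathsf{NP}=\mathsf{coNP}$. This contrast concerns running time: a skeptic who sees the whole graph and has unlimited time needs no proof in either case. We show that the same dividing line appears for a skeptic who has unlimited time but little data.

The setting is *PAC verification*, due to Goldwasser, Rothblum, Shafer and Yehudayoff (2021). A verifier holds a few samples from an unknown distribution $\mathcal D$. With help from an untrusted prover, it seeks a hypothesis $h$ satisfying
$$L_{\mathcal D}(h)\le \min_{h'}L_{\mathcal D}(h')+\varepsilon .$$
Mutreja and Shafer (2023) extended the model beyond classification. They proposed graph tasks, in which each sample is a random edge, as a source of examples. When the degree is bounded there are $O(n)$ edges, so the prover can send the entire edge distribution and the verifier can test it with $O(\sqrt n)$ samples.

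At degree $d$ this protocol costs $\sqrt{nd}$ samples. For a dense graph that is $n$, which is enough to find a near-optimal cut or coloring with no prover at all. This raises a question.

> Which graph tasks can still be verified with $O(\sqrt n)$ samples when the degree bound is removed?

### 1.1 Our Contributions

We consider all tasks in which $n$ variables receive values from a fixed alphabet, and each sample is a constraint on a few variables, with a cost function taken from a fixed finite list. Cuts, colorings, satisfiability and energy minimization in Markov random fields have this form.

First, we show that the value of the basic linear programming (LP) relaxation can be certified with $O(\sqrt n/\varepsilon^2)$ samples, whatever the degree. The protocol has one message, and the honest prover uses $O(n/\varepsilon^2)$ samples, as an ordinary learner does.

Second, we prove that a single integrality gap instance forces the verifier to use $\Omega(\min\{\sqrt{nd},n\}/\varepsilon^2)$ samples. Up to constants, it can then do no better than to request the whole instance or to ignore the prover. Together with a square-root lower bound, this determines the sample complexity of every problem in the family, simultaneously in $n$, $d$ and $\varepsilon$.

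Third, we extend the classification to approximation guarantees. For example, verifying the Goemans–Williamson algorithm for maximum cut takes the same order of samples as running it.

### 1.2 Related Works

The protocol that sends and tests a whole distribution is due to Chiesa and Gur (2018). Mutreja and Shafer (2023) proved that verifying a binary class takes at least the square root of its VC dimension, and attained this for unions of intervals. Their graph examples measure the distance to an optimal solution. We use expected cost instead, and our instances are weighted.

Bun, Desai and Ferreira Pinto (2026) relate verification to identity testing against a class of distinguishers, and determine the complexity of such testing up to a quadratic gap. Example 2 shows that certifying the losses of all hypotheses cannot give our upper bound. Further protocols appear in Herman and Rothblum (2022), Gur et al. (2024), and Ngo and Kim (2026). We know of no earlier classification of constraint problems in this model.

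The basic LP is a known threshold in other models. These include exact polynomial-time optimization (Thapper and Živný, 2016), constant-query approximation (Yoshida, 2011), and streaming (Fei, Minzer and Wang, 2025; Singer, Tulsiani and Velusamy, 2026). From the last three works we take the idea of planting an LP solution in a blow-up of a gap instance. At constant $\varepsilon$ and unbounded degree, our hard instances are close to theirs. For cuts and colorings of the complete graph, the indistinguishability we need is essentially that of stochastic block models (Mossel, Neeman and Sly, 2015; Banks et al., 2016).

Our gadget is the standard passage from an integrality gap to a symmetry gap (see Ene, Vondrák and Wu, 2013). The new step in the lower bound uses it to create exact ties between optimal assignments, which gives the factor $1/\varepsilon^2$ for every problem and degree. The protocol uses the familiar dual of the basic LP (see Werner, 2007), smoothed as in Nesterov (2005).

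### 1.3 Preliminaries

**Notation.** $\Delta(X)$ is the set of distributions on a finite set $X$, $\mathrm{TV}$ is total variation distance, and $\chi^2(P\|Q)=\sum_i(P_i-Q_i)^2/Q_i$. Implicit constants may depend on the language $\Gamma$ and the guarantee $\varphi$ defined below, and on nothing else.

#### Constraint Satisfaction

**Definition 1.** Let $\Sigma$ be an alphabet of size $q$. A *language* is a finite nonempty set $\Gamma$ of cost functions $f:\Sigma^{k_f}\to[0,1]\cap\mathbb Q$. Fix $k\ge2$ such that $1\le k_f\le k$ for all $f\in\Gamma$.

A *constraint* is a tuple $z=(f;v_1,\dots,v_{k_f})$, where $f\in\Gamma$ and the $v_i$ are distinct variables. An *assignment* $h$ maps variables to $\Sigma$, and its loss on $z$ is $L(z,h)=f(h(v_1),\dots,h(v_{k_f}))$.

An *instance* is a distribution $\mathcal D$ over constraints on finitely many variables, and $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}L(z,h)$. For $d\in\mathbb N\cup\{\infty\}$, let $\mathbb D_{n,d}$ be the set of instances on $[n]$ in which every variable occurs in at most $d$ constraints of the support.

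Whenever a constraint is called $z$, the symbols $f,v_1,v_2,\dots$ denote its components.

**Definition 2.** For $p\in\Delta(\Sigma)^{k_f}$, let $\check f(p)$ be the minimum of $\mathbb E_{a\sim\mu}f(a)$ over all couplings $\mu$ of $p_1,\dots,p_{k_f}$. If $x$ assigns a distribution $x_v\in\Delta(\Sigma)$ to each variable, write $x_z=(x_{v_1},\dots,x_{v_{k_f}})$. Define
$$\mathrm{Triv}(\mathcal D)=\mathbb E_{z\sim\mathcal D}\min_a f(a),\qquad \mathrm{LP}(\mathcal D)=\min_x\mathbb E_{z\sim\mathcal D}\check f(x_z),\qquad \mathrm{Opt}(\mathcal D)=\min_hL_{\mathcal D}(h).$$
The middle quantity is the value of the *basic LP*. We always have $\mathrm{Triv}\le\mathrm{LP}\le\mathrm{Opt}$.

#### PAC Verification with a Guarantee

**Definition 3.** A *guarantee* is a nondecreasing Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(s)\ge s$ on $[0,1]$. An assignment $h$ is *good* if $L_{\mathcal D}(h)\le\varphi(\mathrm{Opt}(\mathcal D))+\varepsilon$.

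A verifier and an honest prover each receive private i.i.d. samples from $\mathcal D$ and then interact. They form a *$\varphi$-verification protocol* if the following hold for every $\mathcal D\in\mathbb D_{n,d}$.

- **Completeness.** With the honest prover, the verifier outputs a good assignment with probability at least $2/3$.
- **Soundness.** With any prover, even one that knows $\mathcal D$, the verifier rejects or outputs a good assignment with probability at least $2/3$.

Let $m_V^\varphi(n,d,\varepsilon)$ be the least number of verifier samples in such a protocol. When $\varphi$ is the identity we write $m_V$, and we write $m_L$ for the corresponding number without a prover.

The choice $\varphi(s)=\alpha s$ with $\alpha\ge 1$ gives the $\alpha$-PAC verification of Goldwasser et al. (2021). The choice $\varphi(s)=1-\alpha(1-s)$ with $0<\alpha\le1$ gives ratio $\alpha$ for maximizing $1-L_{\mathcal D}$.

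**Definition 4.** The pair $(\Gamma,\varphi)$ has

- *type I* if $\mathrm{Opt}(\mathcal I)\le\varphi(\mathrm{Triv}(\mathcal I))$ for all instances $\mathcal I$;
- *type II* if it does not have type I, but $\mathrm{Opt}(\mathcal I)\le\varphi(\mathrm{LP}(\mathcal I))$ for all instances $\mathcal I$;
- *type III* otherwise.

The type of $\Gamma$ is the type of $(\Gamma,\mathrm{id})$.

## 2 Technical Overview

### 2.1 Bounds for Verification of Near-Optimal Assignments

Our main result determines the sample complexity of every language.

**Theorem 1.** *For every language $\Gamma$ there are $n_0,d_0,\varepsilon_0>0$ such that the following bounds hold for all $n\ge n_0$, $d_0\le d\le\infty$ and $0<\varepsilon\le\varepsilon_0$.*

| Type of $\Gamma$ | $m_L(n,d,\varepsilon)$ | $m_V(n,d,\varepsilon)$ |
|---|---|---|
| I | $0$ | $0$ |
| II | $\Theta(n/\varepsilon^2)$ | $\Theta(\sqrt n/\varepsilon^2)$ |
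| III | $\Theta(n/\varepsilon^2)$ | $\Theta(\min\{\sqrt{nd},n\}/\varepsilon^2)$ |

*In type II, the upper bound is attained by a one-message protocol whose honest prover uses $O(n/\varepsilon^2)$ samples.*

*Proof Idea.* A dual LP solution bounds each constraint from below by a sum of functions of single variables. The resulting lower bound on $\mathrm{Opt}$ depends on $\mathcal D$ only through a distribution on $2qn$ points, which the verifier can test. The prover has seen few of the constraints, so it needs a rule that supplies dual values for the others. The gradient of a smoothed LP is such a rule.

For the type III lower bound, we turn a gap instance into a symmetric gadget whose cheap assignments all break the symmetry. We connect many copies of the gadget by constraints that are invariant under the symmetries of each copy separately. This produces exponentially many optimal assignments. Reweighting the connecting constraints by $O(\varepsilon)$ makes a random one of them better by $2\varepsilon$. Since LP solutions have consistent marginals, the reweighting is invisible at any single variable, and a second moment calculation shows that it is hard to detect. ∎

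**Corollary 2.** *Suppose $\Gamma$ is closed under identifying arguments, so that requiring distinct variables is no restriction. Then exactly one of the following holds.*

1. *Explicitly given instances can be solved optimally in polynomial time, and $m_V(n,\infty,\varepsilon)=O(\sqrt n/\varepsilon^2)$.*
2. *Solving them optimally is NP-hard, and $m_V(n,\infty,\varepsilon)=\Theta(n/\varepsilon^2)$.*

*Proof.* Thapper and Živný (2016) proved that either $\mathrm{LP}=\mathrm{Opt}$ on all instances with rational weights and the problem is solvable in polynomial time, or else the problem is NP-hard. By continuity in the weights, the first alternative is equivalent to having type I or II. Apply Theorem 1. ∎

### 2.2 Verification of Approximation Algorithms

A client may be content with an approximation ratio. The classification extends to this case.

**Theorem 3.** *For every language $\Gamma$ and guarantee $\varphi$ there are $n_0,d_0,\varepsilon_0>0$ such that the following hold for all $n\ge n_0$, $d_0\le d\le\infty$ and $0<\varepsilon\le\varepsilon_0$.*

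- *In type I, $m_V^\varphi=O(1/\varepsilon^2)$.*
- *In type II, $m_V^\varphi$ is $\Omega(\sqrt n)$ and $O(\sqrt n/\varepsilon^2)$.*
- *In type III, $m_V^\varphi$ is $\Omega(\min\{\sqrt{nd},n\})$ and $O(\min\{\sqrt{nd},n\}/\varepsilon^2)$.*

*Proof Idea.* The verifier estimates the loss of the proposed assignment and compares it with a certified value of $\mathrm{Triv}$, $\mathrm{LP}$ or $\mathrm{Opt}$. Conversely, with $o(\sqrt n)$ samples it cannot tell whether the constraints share any variables, so it can certify nothing beyond $\mathrm{Triv}$. In type III we use the reweighting from Theorem 1 at full strength. ∎

**Remark.** In the sense of Mutreja and Shafer (2023), verifying an *algorithm* means obtaining loss at most $\varepsilon$ above that algorithm's expected loss. If the expected loss is always at most $\varphi(\mathrm{Opt})+\varepsilon$, this yields $\varphi$-verification with accuracy $2\varepsilon$. The lower bounds in Theorem 3 therefore apply to verifying any such algorithm.

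### 2.3 Examples

**Example 1 (Minimum cut).** Let $\Sigma=\{0,1\}$ and $\Gamma=\{\mathbb 1(a\ne b),\,a,\,1-a\}$. The unary costs represent edges to the two terminals. Given $x$, draw one uniform threshold $\xi\in[0,1]$ and put $h(v)=\mathbb 1(x_v(1)>\xi)$. This realizes the cheapest coupling on every constraint at once, so $\mathrm{LP}=\mathrm{Opt}$. The two unary costs conflict, so $\Gamma$ has type II. Verification takes $\Theta(\sqrt n/\varepsilon^2)$ samples, even in dense graphs.

**Example 2 (Coloring and maximum cut).** Let $q\ge2$ and $\Gamma=\{\mathbb 1(a=b)\}$. Uniform marginals can be coupled so that they always disagree, so $\mathrm{LP}=0$ on every instance. A clique on $q+1$ vertices has $\mathrm{Opt}>0$. Hence every guarantee $\varphi(s)=\alpha s$ has type III.

For $q=2$, large cliques show that every maximum cut ratio above $1/2$ has type III. Running the algorithm of Goemans and Williamson (1995) on $O(n/\varepsilon^2)$ random edges gives ratio $0.878$, up to an additive $\varepsilon$. Verifying this algorithm therefore takes $\Omega(n)$ samples.

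A protocol that certified all cut values to within $\varepsilon$ would also verify maximum cut, and so would need $\Omega(n/\varepsilon^2)$ samples. The bound in Example 1 cannot be obtained in that way.

**Example 3 (Maximum satisfiability).** Consider clauses of length at most $k$, where $k\ge2$, and ratio $\alpha$ for the satisfied weight. Here $\mathrm{Triv}=0$. Half the weight is always satisfiable, and two opposite unit clauses show that this is tight. Three quarters of the weight satisfied by the LP is always satisfiable (Goemans and Williamson, 1994), and the four 2-clauses on two variables show that this is tight. For fixed small $\varepsilon$ and $d=\infty$, all three types occur:
$$m_V^\varphi=\begin{cases}O(1)&\alpha\le1/2,\\ \Theta(\sqrt n)&1/2<\alpha\le3/4,\\ \Theta(n)&3/4<\alpha\le1.\end{cases}$$

## 3 Lower Bounds for PAC Verification of Constraint Problems

Throughout this section, $n_0$ and $d_0$ are sufficiently large constants and $\varepsilon_0$ is a sufficiently small one. Since $m_V^\varphi$ can only grow as $\varepsilon$ decreases, it suffices to prove the lower bounds of Theorem 3 at one constant value of $\varepsilon$.

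### 3.1 A Reduction from Testing

The following reduction is adapted from Mutreja and Shafer (2023).

**Lemma 4.** *Let $\mathcal D_0\in\mathbb D_{n,d}$, and let $\mathcal D_\theta$ be a random instance whose support is contained in that of $\mathcal D_0$. Suppose that*
$$\mathbb P_\theta\big[\varphi(\mathrm{Opt}(\mathcal D_\theta))\le\mathrm{Opt}(\mathcal D_0)-2\varepsilon\big]\ge0.9\tag{1}$$
*and that, for some integer $t$,*
$$\mathrm{TV}(\mathcal D_0^t,\ \mathbb E_\theta\mathcal D_\theta^t)\le0.1.\tag{2}$$
*Then $m_V^\varphi(n,d,\varepsilon)>t-\lceil10/\varepsilon^2\rceil$.*

*Proof.* Otherwise, the following test uses at most $t$ samples from an unknown instance. Run the verifier on these samples, against the honest prover running on simulated samples from $\mathcal D_0$. Accept if the verifier outputs an assignment whose empirical loss on $\lceil10/\varepsilon^2\rceil$ fresh samples exceeds $\mathrm{Opt}(\mathcal D_0)-\varepsilon/2$.

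By Hoeffding's inequality, the empirical loss deviates by $\varepsilon/2$ in a given direction with probability less than $0.01$. By completeness, the test accepts $\mathcal D_0$ with probability at least $2/3-0.01$. By soundness and (1), it accepts the mixture with probability at most $0.1+1/3+0.01$. This contradicts (2). ∎

To check (2) we use the second moment method. For independent copies $\theta,\theta'$, put
$$\rho(\theta,\theta')=\mathbb E_{z\sim\mathcal D_0}\left[\left(\frac{\mathcal D_\theta(z)}{\mathcal D_0(z)}-1\right)\left(\frac{\mathcal D_{\theta'}(z)}{\mathcal D_0(z)}-1\right)\right].$$
Then $1+\rho\ge0$ and $1+\chi^2(\mathbb E_\theta\mathcal D_\theta^t\,\|\,\mathcal D_0^t)=\mathbb E(1+\rho)^t$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, condition (2) follows from
$$\mathbb E\,e^{t\rho}\le1.04.\tag{3}$$

### 3.2 The Square-Root Bound

**Lemma 5.** *If $(\Gamma,\varphi)$ does not have type I, then $m_V^\varphi=\Omega(\sqrt n)$. If in addition $\varphi=\mathrm{id}$, then $m_V=\Omega(\sqrt n/\varepsilon^2)$ and $m_L=\Omega(n/\varepsilon^2)$.*

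*Proof.* Fix an instance $\mathcal I$ on $n_1$ variables with $\mathrm{Opt}(\mathcal I)>\varphi(\mathrm{Triv}(\mathcal I))$, and let $N=\lfloor n/n_1\rfloor$. Every instance below is a uniform mixture of $N$ instances on disjoint copies of these variables. Its degree is bounded by a constant, and its optimum is the average of the $N$ optima.

*General guarantees.* Let $\mathcal D_0$ use $\mathcal I$ in every copy. Let $\mathcal D_\theta$ use a single constraint $\theta_j$ in copy $j$, where the $\theta_j\sim\mathcal I$ are independent. Then $\mathrm{Opt}(\mathcal D_0)=\mathrm{Opt}(\mathcal I)$, while $\mathrm{Opt}(\mathcal D_\theta)$ converges in probability to $\mathrm{Triv}(\mathcal I)$ as $N$ grows. So (1) holds for a small constant $\varepsilon$.

The copies in which the $t$ samples fall are uniform and independent under both laws in (2). Conditioned on these copies being distinct, the two laws coincide. Their distance is therefore at most $t^2/N$, and Lemma 4 gives $m_V^\varphi=\Omega(\sqrt n)$.

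*The identity guarantee.* On the simplex of instances supported within $\mathrm{supp}(\mathcal I)$, the function $\mathrm{Opt}$ is concave and piecewise affine. It agrees with the affine function $\mathrm{Triv}$ at the vertices but not at $\mathcal I$, so it is not affine. It therefore has a breakpoint $\mathcal K$ in the interior of some segment. That is, there are a vector $u$ and constants $b\in\mathbb R$ and $\kappa>0$ such that, for all $|s|\le1$, $\mathcal K+su$ is an instance and
$$\mathrm{Opt}(\mathcal K+su)=\mathrm{Opt}(\mathcal K)+bs-\kappa|s|.$$
In particular, $|u|\le\mathcal K$ pointwise.

We perturb each copy independently, as in Paninski (2008). Put $\gamma=20\varepsilon/\kappa\le1/2$. Let $\mathcal D_0$ use $\mathcal K$ in every copy, and let $\mathcal D_\theta$ use $\mathcal K+\gamma\theta_ju$ in copy $j$, where $\theta$ is uniform in $\{\pm1\}^N$.

For large $N$, with probability at least $0.9$ we have $b\sum_j\theta_j/N\le\kappa/2$, and this gives (1). Moreover, $\rho=c\gamma^2\langle\theta,\theta'\rangle/N$, where $c=\sum_zu(z)^2/\mathcal K(z)\le1$. Thus $\mathbb Ee^{t\rho}\le\exp(t^2\gamma^4/2N)$, and (3) holds for $t\le\sqrt N/(4\gamma^2)$. Lemma 4 gives $m_V=\Omega(\sqrt n/\varepsilon^2)$.

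*Learning.* For any assignment to one copy, its excess losses under $\mathcal K+\gamma u$ and $\mathcal K-\gamma u$ sum to at least $2\kappa\gamma$. Given a learner's output, guess $\theta_j$ to be the sign with the smaller excess in copy $j$. Each wrong guess contributes at least $\kappa\gamma/N=20\varepsilon/N$ to the total excess. A learner that succeeds with probability $2/3$ therefore makes at most $(1/20+1/3)N<0.4N$ wrong guesses in expectation.

On the other hand, two instances $\mathcal D_\theta$ that differ in one sign have $\chi^2$ divergence, and hence KL divergence, at most $8\gamma^2/N$. With at most $N/(400\gamma^2)$ samples, Pinsker's inequality bounds the distance between their sample laws by $0.1$. Every guess is then wrong with probability at least $0.45$, a contradiction. ∎

### 3.3 The Bound from an Integrality Gap

**Proposition 6.** *If $(\Gamma,\varphi)$ has type III, then $m_V^\varphi=\Omega(\min\{\sqrt{nd},n\})$. If in addition $\varphi=\mathrm{id}$, then $m_V=\Omega(\min\{\sqrt{nd},n\}/\varepsilon^2)$.*

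Call a set $E\subseteq[N]^k$ *linear* if every tuple in it has distinct entries and any two tuples have at most one element in common. The next two lemmas are proved in Appendix B.

**Lemma 7.** *For every $\zeta\in(0,1)$ there is $C=C(k,\zeta)$ with the following property. Whenever $CN\le M\le N^2/C$, there is a linear set $E\subseteq[N]^k$ with $|E|\ge M/2$, in which every element of $[N]$ occurs in at most $CM/N$ tuples, and such that for all $p_1,\dots,p_k:[N]\to[0,1]$,*
$$\Big|\mathbb E_{e\in E}\prod_{i}p_i(e_i)-\prod_i\mathbb E_{j\in[N]}\,p_i(j)\Big|\le\zeta.\tag{4}$$

**Lemma 8.** *Let $E\subseteq[N]^k$ be linear, and let $S\subseteq[k]$ with $|S|\ge2$. Let $(X_j^1,\dots,X_j^k)$, $j\in[N]$, be independent random vectors whose entries have mean zero and lie in $[-1,1]$. Put $Z=\sum_{e\in E}\prod_{i\in S}X^i_{e_i}$. If $k^{2k}b^2|E|\le1/2$, then $\mathbb Ee^{bZ}\le\exp(k^{2k}b^2|E|)$.*

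Fix an instance $\mathcal I$ with $\kappa:=\mathrm{Opt}(\mathcal I)-\varphi(\mathrm{LP}(\mathcal I))>0$. Note that $\kappa\le1$.

**The gadget.** Take an optimal LP solution for $\mathcal I$, with marginals $x_v$ and couplings $\mu_z$. The feasible polytope is rational, so we may assume that all these probabilities are multiples of $1/r$ for some integer $r$.

Let $\mathcal A_v$ be the set of pairs $(v,s)$ in which the string $s\in\Sigma^r$ has empirical distribution $x_v$, and let $\mathcal A=\bigcup_v\mathcal A_v$. The group $G$ of permutations of $[r]$ acts on $\mathcal A$ by permuting the positions of the string. Its orbits are the sets $\mathcal A_v$.

For $z\in\mathrm{supp}(\mathcal I)$, form an $r\times k_f$ matrix whose rows have empirical distribution $\mu_z$. Its $i$-th column defines an element $o_{z,i}\in\mathcal A_{v_i}$. The *gadget* $\mathcal J$ is the instance on $\mathcal A$ that draws $z\sim\mathcal I$ and a uniform $\pi\in G$, and outputs $(f;\pi o_{z,1},\dots,\pi o_{z,k_f})$.

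For an assignment $g:\mathcal A\to\Sigma$, let $y_v$ be the law of $g(o)$ for uniform $o\in\mathcal A_v$. Let $\nu_z$ be the law of $(g(\pi o_{z,i}))_i$ for uniform $\pi$. Then $\nu_z$ is a coupling of the $y_{v_i}$, so
$$L_{\mathcal J}(g)=\mathbb E_{z\sim\mathcal I}\mathbb E_{a\sim\nu_z}f(a)\ge\mathrm{LP}(\mathcal I).\tag{5}$$
Equality holds for the assignment $g_0(v,s)=s_1$, for which $\nu_z=\mu_z$. Also, $L_{\mathcal J}(g\circ\pi)=L_{\mathcal J}(g)$ for all $g$ and all $\pi\in G$. Finally,
$$\mathrm{Ind}(g):=\mathbb E_{z\sim\mathcal I}\mathbb E_{a\sim\bigotimes_iy_{v_i}}f(a)\ge\mathrm{Opt}(\mathcal I),\tag{6}$$
because $\mathrm{Ind}(g)$ is the expected loss on $\mathcal I$ when each variable $v$ is drawn independently from $y_v$.

**Connecting the gadgets.** Let $N=\lfloor n/|\mathcal A|\rfloor$. We use the variables $\mathcal A\times[N]$, and call $\mathcal A\times\{j\}$ the $j$-th *block*. The constant $\zeta$ will be chosen below, depending only on $\mathcal I$ and $\varphi$. Take $E$ from Lemma 7 with
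$$M=\left\lfloor\frac{N\min\{d,N\}}{2C\,|\mathrm{supp}(\mathcal I)|\,|\mathcal A|^k}\right\rfloor.$$
The hypothesis of that lemma holds when $n_0$ and $d_0$ are large, and
$$\sqrt{|E|}=\Omega(\min\{\sqrt{nd},n\}).\tag{7}$$

Define two instances.

- $\mathcal W$ draws a uniform block, and then a constraint from the copy of $\mathcal J$ on that block.
- $\mathcal U$ draws a uniform $e\in E$, a constraint $z\sim\mathcal I$, and independent uniform elements $o_i\in\mathcal A_{v_i}$. It outputs $(f;(o_1,e_1),\dots,(o_{k_f},e_{k_f}))$.

Each has degree at most $d/2$, so their mixtures belong to $\mathbb D_{n,d}$. For an assignment $h$, let $p_{v,\sigma}(j)$ be the fraction of $\mathcal A_v\times\{j\}$ on which $h$ equals $\sigma$. Then
$$L_{\mathcal U}(h)=\mathbb E_{z\sim\mathcal I}\sum_af(a)\,\mathbb E_{e\in E}\prod_{i\le k_f}p_{v_i,a_i}(e_i).\tag{8}$$

**Planting.** Fix $g:\mathcal A\to\Sigma$, with its laws $y_v$ and $\nu_z$, and fix a set $T\subseteq[N]$. For $a$ in the support of $\bigotimes_iy_{v_i}$, let
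$$w_z(a)=\nu_z(a)\Big/\prod_iy_{v_i}(a_i).$$
Let $\theta$ be uniform in $G^N$. Define $\mathcal U_\theta$ like $\mathcal U$, with one change. When $e\in T^k$, the tuple $(o_i)_i$ is drawn with density $w_z\big((g(\theta_{e_i}o_i))_i\big)$ relative to the uniform distribution.

Under the uniform distribution, the values $(g(\theta_{e_i}o_i))_i$ have law $\bigotimes_iy_{v_i}$. So this is a probability density, and under it these values have law $\nu_z$. Consequently, if $h$ equals $g\circ\theta_j$ on every block $j\in T$, then
$$L_{\mathcal U_\theta}(h)=L_{\mathcal U}(h)-\frac{|E\cap T^k|}{|E|}\big(\mathrm{Ind}(g)-L_{\mathcal J}(g)\big).\tag{9}$$
For $\tau,\gamma\in(0,1]$, put
$$\mathcal D_0=(1-\tau)\mathcal W+\tau\mathcal U,\qquad\mathcal D_\theta=\mathcal D_0+\tau\gamma(\mathcal U_\theta-\mathcal U).$$
Each $\mathcal D_\theta$ is an instance whose support is contained in that of $\mathcal D_0$.

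**Lemma 9.** *There is a constant $c>0$ such that, for all $g,T,\tau,\gamma$, these instances satisfy (2) whenever $t\le c\sqrt{|E|}/\gamma^2$.*

*Proof.* Reveal with each sample whether it came from $\mathcal W$ and, if it did not, the pair $(e,z)$ that generated it. This can only increase the distance in (2). For the augmented samples,
$$\rho=\frac{\tau\gamma^2}{|E|}\sum_{e\in E\cap T^k}\mathbb E_{z\sim\mathcal I}\sum_{a,a'}(w_z(a)-1)(w_z(a')-1)\prod_{i\le k_f}R_{v_i,e_i}(a_i,a_i').$$
Here $a,a'$ range over the domain of $w_z$, and $R_{v,j}(\sigma,\sigma')$ is the fraction of $o\in\mathcal A_v$ with $g(\theta_jo)=\sigma$ and $g(\theta'_jo)=\sigma'$. Write
$$R_{v,j}(\sigma,\sigma')=y_v(\sigma)y_v(\sigma')+X_{v,j}(\sigma,\sigma').$$
The variable $X_{v,j}(\sigma,\sigma')$ lies in $[-1,1]$ and depends only on $(\theta_j,\theta_j')$. It has mean zero, because $\theta_jo$ and $\theta'_jo$ are independent and uniform in $\mathcal A_v$.

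Expand the product according to the set $S$ of positions that contribute a factor $X$. Suppose $S\subseteq\{i\}$ for some $i$. Summing over the coordinates of $a$ other than $a_i$ produces the factor
$$\sum_{(a_l)_{l\ne i}}(w_z(a)-1)\prod_{l\ne i}y_{v_l}(a_l),$$
which is zero because the $i$-th marginal of $\nu_z$ is $y_{v_i}$. So only sets with $|S|\ge2$ remain, and
$$\rho=\frac{\tau\gamma^2}{|E|}\sum_sc_sZ_s.$$
The index $s$ ranges over the choices of $(z,a,a',S)$. Each $Z_s$ is a sum of the form in Lemma 8, over the linear set $E\cap T^k$. The coefficients $c_s$ depend only on the gadget and on $g$. There are finitely many $g$, so $\sum_s|c_s|\le C_1$ for a constant $C_1\ge1$.

Thus $t\rho$ is a convex combination of $0$ and the variables $\pm C_1t\tau\gamma^2Z_s/|E|$. For $t\le\sqrt{|E|}/(6k^kC_1\gamma^2)$, convexity and Lemma 8 give
$$\mathbb Ee^{t\rho}\le\exp\big(k^{2k}C_1^2t^2\gamma^4/|E|\big)\le e^{1/36}<1.04.$$
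This is (3). ∎

*Proof of Proposition 6.* By Lemmas 4 and 9 and by (7), it suffices to establish (1). For general $\varphi$ we do so with $\gamma=1$ and constant $\varepsilon$. For the identity we do so with $\gamma=\Theta(\varepsilon)$.

*General guarantees.* Take $\zeta=\kappa/(2q^k)$, $\tau=\gamma=1$, $g=g_0$ and $T=[N]$. The assignment that equals $g_0\circ\theta_j$ on each block $j$ has loss $L_{\mathcal J}(g_0)=\mathrm{LP}(\mathcal I)$ under $\mathcal D_\theta=\mathcal U_\theta$. Hence $\varphi(\mathrm{Opt}(\mathcal D_\theta))\le\mathrm{Opt}(\mathcal I)-\kappa$.

Now let $h$ be any assignment, and apply (4) to (8), taking $p_i\equiv1$ for $i>k_f$. Up to an error of $q^k\zeta$, the loss $L_{\mathcal U}(h)$ equals the expected loss on $\mathcal I$ of a random assignment, in which each $v$ independently takes the value $\sigma$ with probability $\mathbb E_jp_{v,\sigma}(j)$. Therefore $\mathrm{Opt}(\mathcal D_0)\ge\mathrm{Opt}(\mathcal I)-\kappa/2$, and (1) holds with $\varepsilon=\kappa/4$.

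*The identity guarantee.* Now $\kappa=\mathrm{Opt}(\mathcal I)-\mathrm{LP}(\mathcal I)$. Put $\omega=q^{-|\mathcal A|}/2$, and take $\zeta=\omega^k/2$ and $\tau=\kappa/8$. These choices determine $\mathcal D_0$. We will read $g$ and $T$ off an optimal assignment $h^*$ for $\mathcal D_0$.

Let $h_j^*$ be the restriction of $h^*$ to block $j$. Comparing $h^*$ with the assignment that equals $g_0$ on every block gives
$$(1-\tau)\,\mathbb E_jL_{\mathcal J}(h^*_j)\le(1-\tau)\,\mathrm{LP}(\mathcal I)+\tau .$$
So the quantities $L_{\mathcal J}(h_j^*)-\mathrm{LP}(\mathcal I)$ have average at most $\kappa/4$. They are nonnegative by (5), so at least half of them are at most $\kappa/2$.

There are $q^{|\mathcal A|}$ assignments to a block. Hence there is an assignment $g$ with $L_{\mathcal J}(g)\le\mathrm{Opt}(\mathcal I)-\kappa/2$ such that $T=\{j:h^*_j=g\}$ has size at least $\omega N$. By (6) and (4),
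$$\mathrm{Ind}(g)-L_{\mathcal J}(g)\ge\kappa/2,\qquad|E\cap T^k|/|E|\ge\omega^k/2 .$$

Obtain $h_\theta$ from $h^*$ by replacing $g$ with $g\circ\theta_j$ on each block $j\in T$. This preserves the loss under $\mathcal W$, by the invariance of $\mathcal J$. It preserves every $p_{v,\sigma}(j)$, so by (8) it also preserves the loss under $\mathcal U$. Thus every $h_\theta$ is exactly optimal for $\mathcal D_0$, and (9) gives
$$\mathrm{Opt}(\mathcal D_\theta)\le L_{\mathcal D_\theta}(h_\theta)\le\mathrm{Opt}(\mathcal D_0)-\tau\gamma\omega^k\kappa/4 .$$
Take $\gamma=8\varepsilon/(\tau\omega^k\kappa)$, which is at most $1$ when $\varepsilon\le\varepsilon_0$. Then (1) holds. ∎

## 4 Verification by Linear Programming Duality

### 4.1 Certificates

**Theorem 10** (Acharya, Daskalakis and Kamath, 2015; see also Daskalakis, Kamath and Wright, 2018). *There are an absolute constant $c>0$ and a tester that, given $Q\in\Delta([N])$ and $O(\sqrt N/\gamma^2)$ samples from $P\in\Delta([N])$, behaves as follows. If $\chi^2(P\|Q)\le c\gamma^2$, it accepts with probability at least $0.99$. If $\mathrm{TV}(P,Q)>\gamma$, it rejects with probability at least $0.99$.*

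To *transmit* a distribution $P$ on $N$ points, the honest prover draws $m=\lceil100N/(c\gamma^2)\rceil$ samples, with counts $Y_i$. It sends $Q_i=(Y_i+1)/(m+N)$, and the verifier runs the tester. Since $\mathbb E[1/(Y_i+1)]\le1/((m+1)P_i)$, we have the standard bound
$$\mathbb E\,\chi^2(P\|Q)\le\frac{m+N}{m+1}-1\le\frac Nm .$$
For any prover, the probability that the tester accepts while $\mathrm{TV}(P,Q)>\gamma$ is at most $0.01$. For the honest prover, Markov's inequality then shows that with probability at least $0.97$ the tester accepts and $\mathrm{TV}(P,Q)\le\gamma$.

**Definition 5.** Let $\mathrm{Val}\in\{\mathrm{Triv},\mathrm{LP},\mathrm{Opt}\}$. A *$\gamma$-certificate for* $\mathrm{Val}$ is a one-message protocol in which the verifier rejects or outputs a number $\beta$, and each of the following holds with probability at least $0.9$.

- With the honest prover, the verifier outputs $\beta\ge\mathrm{Val}(\mathcal D)-\gamma$.
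- With any prover, the verifier rejects or outputs $\beta\le\mathrm{Opt}(\mathcal D)+\gamma$.

**Lemma 11.** *Suppose $\mathrm{Opt}\le\varphi(\mathrm{Val})$ on all instances, and let $\gamma=\varepsilon/(2\,\mathrm{Lip}(\varphi)+3)$. A $\gamma$-certificate for $\mathrm{Val}$ yields a one-message $\varphi$-verification protocol, at an additional cost of $O(1/\varepsilon^2)$ verifier samples and $O(n/\varepsilon^2)$ prover samples.*

*Proof.* The prover also sends an assignment $h$ that minimizes the empirical loss. There are $q^n$ assignments, so Hoeffding's inequality and a union bound give $L_{\mathcal D}(h)\le\mathrm{Opt}(\mathcal D)+\gamma$ with probability $0.99$. Such an $h$ is good.

From fresh samples, the verifier computes an estimate $\hat L$ that is within $\gamma$ of $L_{\mathcal D}(h)$ with probability $0.99$. It outputs $h$ if the certificate returns a number $\beta$ with $\hat L\le\varphi(\beta+\gamma)+2\gamma$, and it rejects otherwise.

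With the honest prover, with probability at least $0.88$, $h$ is good and
$$\hat L\le\mathrm{Opt}(\mathcal D)+2\gamma\le\varphi(\mathrm{Val}(\mathcal D))+2\gamma\le\varphi(\beta+\gamma)+2\gamma .$$
With any prover, with probability at least $0.89$, the verifier rejects or
$$L_{\mathcal D}(h)\le\varphi(\mathrm{Opt}(\mathcal D)+2\gamma)+3\gamma\le\varphi(\mathrm{Opt}(\mathcal D))+\varepsilon .$$
These are completeness and soundness. ∎

In the next two proofs it suffices to obtain error $O(\gamma)$, since $\gamma$ can be rescaled.

**Lemma 12.** *$\mathrm{Triv}$ has a $\gamma$-certificate with $O(1/\gamma^2)$ verifier samples. On $\mathbb D_{n,d}$ with $d<\infty$, $\mathrm{Opt}$ has one with $O(\sqrt{nd}/\gamma^2)$ verifier samples.*

*Proof.* $\mathrm{Triv}(\mathcal D)$ is the mean of a known bounded function, so the verifier can estimate it alone.

For $\mathrm{Opt}$, note that $|\mathrm{supp}(\mathcal D)|\le nd$. The honest prover sends the set $W$ of constraints seen in $\lceil100nd/\gamma\rceil$ samples. The expected mass outside $W$ is at most $\gamma/100$, so this mass is at most $\gamma$ with probability $0.99$. The verifier rejects if $|W|>nd$.

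Let $P$ be obtained from $\mathcal D$ by merging all constraints outside $W$ into one point. The prover transmits $P$ using fresh samples. If the tester accepts $Q$, the verifier outputs $\beta=\min_h\sum_{z\in W}Q(z)L(z,h)$. Whenever $\mathrm{TV}(P,Q)\le\gamma$,
$$\mathrm{Opt}(\mathcal D)-(1-\mathcal D(W))-\gamma\le\beta\le\mathrm{Opt}(\mathcal D)+\gamma,$$
which gives both requirements. ∎

### 4.2 Certifying the LP Value

**Theorem 13.** *On $\mathbb D_{n,\infty}$, $\mathrm{LP}$ has a $\gamma$-certificate with $O(\sqrt n/\gamma^2)$ verifier samples and $O(n/\gamma^2)$ prover samples.*

The proof uses two standard facts.

- **(F1)** Suppose each point $z$ has a real polynomial $P_z$ in $p$ variables of degree at most $\ell$. Then the sets $\{z:P_z(w)>0\}$, for $w\in\mathbb R^p$, form a class of VC dimension $O(p\log(2\ell))$ (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999, Chapter 8).
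- **(F2)** For a class of VC dimension $p$, a sample of size $O(p/\gamma^2)$ estimates the probabilities of all its sets to within $\gamma$, with probability $0.99$ (Talagrand, 1994).

*Proof.* We define and analyze Protocol 1, which is summarized in Appendix A.

*Dual solutions.* Call $\lambda=(\lambda_1,\dots,\lambda_{k_f})\in(\mathbb R^\Sigma)^{k_f}$ *feasible* for $f$ if $\sum_i\lambda_i(a_i)\le f(a)$ for all $a$. By LP duality, $\check f(p)$ is the maximum of $\langle\lambda,p\rangle$ over feasible $\lambda$. The feasible set is a rational polyhedron that does not depend on $p$, and the set of maximizers contains one of its minimal faces. Choosing a rational point in each minimal face gives a finite feasible set $\Lambda_f$ with
$$\check f(p)=\max_{\lambda\in\Lambda_f}\langle\lambda,p\rangle\qquad\text{for all }p\in\Delta(\Sigma)^{k_f}.$$
Let $K\ge2$ bound the sizes of the sets $\Lambda_f$. Let the integer $B\ge1$ bound the absolute values of all their entries, and let $r$ be a common denominator of these entries.

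*Smoothing.* Put $\eta=\gamma/\ln K$ and
$$F_f(p)=\eta\ln\sum_{\lambda\in\Lambda_f}e^{\langle\lambda,p\rangle/\eta},\qquad\lambda^f(p)=\nabla F_f(p).$$
The gradient is the average of $\Lambda_f$ with weights proportional to $e^{\langle\lambda,p\rangle/\eta}$. Hence it is feasible, and its entries lie in $[-B,B]$. The difference $F_f(p)-\langle\lambda^f(p),p\rangle$ equals $\eta$ times the entropy of these weights, so it is at most $\gamma$. Since $F_f\ge\check f$,
$$\langle\lambda^f(p),p\rangle\ge\check f(p)-\gamma.\tag{10}$$
For $x\in\Delta(\Sigma)^n$, define
$$\ell_x(z,h)=\sum_{i\le k_f}\lambda^f_i(x_z)\big(h(v_i)\big),\qquad\beta_x=\min_h\mathbb E_{z\sim\mathcal D}\,\ell_x(z,h).$$
Feasibility gives $\ell_x(z,h)\le L(z,h)$. Therefore
$$\beta_x\le\mathrm{Opt}(\mathcal D)\qquad\text{for every }x.\tag{11}$$

*Uniform convergence.* Put $u_{v,\sigma}=e^{x_v(\sigma)/(r\eta)}$ and $\delta_{v,\sigma}=\mathbb 1(h(v)=\sigma)$. For real $s$, the inequality $\ell_x(z,h)>s$ is equivalent to
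$$\sum_{\lambda\in\Lambda_f}\Big(\sum_{i,\sigma}\lambda_i(\sigma)\delta_{v_i,\sigma}-s\Big)\prod_{i,\sigma}u_{v_i,\sigma}^{\,r(\lambda_i(\sigma)+B)}>0 .$$
This is a polynomial inequality in the $2qn+1$ parameters $(u,\delta,s)$. Its degree is at most $1+2rBkq$, which does not depend on $\eta$. By (F1), the sets $\{z:\ell_x(z,h)>s\}$ form a class of VC dimension $O(n)$.

Apply (F2) with accuracy $\gamma/(2kB)$ and integrate over $s\in[-kB,kB]$. With probability $0.99$, a sample $S$ of size $O(n/\gamma^2)$ satisfies
$$\big|\mathbb E_{z\sim S}\,\ell_x(z,h)-\mathbb E_{z\sim\mathcal D}\,\ell_x(z,h)\big|\le\gamma\qquad\text{for all }x,h.\tag{12}$$

*The honest choice of $x$.* The prover chooses $x$ to minimize $\mathbb E_{z\sim S}F_f(x_z)$ over $\Delta(\Sigma)^n$. Let $h'$ be a random assignment with $h'(v)\sim x_v$ for each $v$, so that $\mathbb E_{h'}\ell_x(z,h')=\langle\lambda^f(x_z),x_z\rangle$.

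Every assignment $h$ is a vertex of $\Delta(\Sigma)^n$, and the derivative of the objective at $x$ in the direction of that vertex is nonnegative. This says that
$$\mathbb E_{z\sim S}\,\ell_x(z,h)\ge\mathbb E_{h'}\mathbb E_{z\sim S}\,\ell_x(z,h').$$
Applying (12) to both sides, and then (10), we obtain
$$\beta_x\ge\mathbb E_{z\sim\mathcal D}\langle\lambda^f(x_z),x_z\rangle-2\gamma\ge\mathbb E_{z\sim\mathcal D}\check f(x_z)-3\gamma\ge\mathrm{LP}(\mathcal D)-3\gamma.\tag{13}$$

*Checking $\beta_x$.* Define a distribution $P_x$ on $[n]\times\Sigma\times\{\pm1\}$ as follows. Draw $z\sim\mathcal D$, a uniform $i\in[k]$ and a uniform $\sigma\in\Sigma$.

- If $i\le k_f$, output $(v_i,\sigma,\xi)$, where $\xi$ is a random sign with mean $\lambda_i^f(x_z)(\sigma)/B$.
- Otherwise output $(1,\sigma,\xi)$, where $\xi$ is a uniform sign.

A party that knows $x$ can turn each sample from $\mathcal D$ into a sample from $P_x$. For every $h$,
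$$\mathbb E_{z\sim\mathcal D}\,\ell_x(z,h)=kqB\sum_{v}\big(P_x(v,h(v),+1)-P_x(v,h(v),-1)\big).$$
The minimum over $h$ can now be taken one variable at a time. Thus $\beta_x=b(P_x)$, where
$$b(P)=kqB\sum_v\min_{\sigma}\big(P(v,\sigma,+1)-P(v,\sigma,-1)\big).\tag{14}$$
Note that $|b(P)-b(Q)|\le2kqB\cdot\mathrm{TV}(P,Q)$.

The prover sends $x$ and transmits $P_x$ using fresh samples. If the tester accepts $Q$, the verifier outputs $b(Q)$. The domain of $P_x$ has $2qn$ points, so the sample sizes are as claimed.

By (11), for any prover, with probability at least $0.99$ the verifier rejects or outputs at most $\mathrm{Opt}(\mathcal D)+2kqB\gamma$. By (13), for the honest prover, with probability at least $0.96$ it outputs at least $\mathrm{LP}(\mathcal D)-(3+2kqB)\gamma$. ∎

*Proof of Theorems 1 and 3.* The lower bounds are Lemma 5 and Proposition 6.

Minimizing the empirical loss finds a good assignment from $O(n/\varepsilon^2)$ samples, without a prover. The remaining nonzero upper bounds follow from Lemma 11, using the certificate for $\mathrm{Triv}$ in type I, for $\mathrm{LP}$ in type II, and for $\mathrm{Opt}$ in type III.

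Finally, suppose $\Gamma$ has type I. Then $\mathrm{Opt}=\mathrm{Triv}$ for the uniform distribution over all constraints on $[n]$. So one assignment minimizes every constraint simultaneously, and no samples are needed. ∎

## 5 Discussion and Future Work

For finite-valued constraint problems of unbounded degree, the worst-case guarantees available to a verifier with $o(n)$ samples are exactly those of the basic LP. Interaction and additional prover data do not change this, since Lemma 4 allows both.

Some quantitative questions remain. Our constants depend on the language, and those in Proposition 6 can be very large. We have determined the dependence on $\varepsilon$ only for the identity guarantee. It may be smaller for other guarantees, or for instances that are promised to be unweighted.

It would also be interesting to classify tasks with global constraints, such as the portfolio task of Mutreja and Shafer (2023), and tasks whose alphabet grows with $n$, such as ranking. Finally, a verifier might be allowed to sample a constraint incident to a variable of its choice. We do not know whether such a verifier can certify the value of the semidefinite relaxation with about $\sqrt n$ queries.

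## References

- J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT, 2016.
- M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- A. Chiesa and T. Gur. Proofs of proximity for distribution testing. ITCS, 2018.
- C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? SODA, 2018.
- A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA, 2013.
- Y. Fei, D. Minzer and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.
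- M. Goemans and D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.
- M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Goldwasser, G. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
- T. Gur, M. Jahanara, M. Khodabandeh, N. Rajgopal, B. Salamatian and I. Shinkar. On the power of interactive proofs for learning. STOC, 2024.
- T. Herman and G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC, 2022.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
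- S. Mutreja and J. Shafer. PAC verification of statistical algorithms. COLT, 2023. Journal version in *Theory of Computing* 22(5), 2026.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- M. Ngo and M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- N. Singer, M. Tulsiani and S. Velusamy. Optimal single-pass streaming lower bounds for approximating CSPs. arXiv:2604.08731, 2026.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
- J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM*, 2016. arXiv:1210.2987.
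- T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2007.
- Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC, 2011.

## Appendix A: Protocol for the LP Value

> **Protocol 1.** The functions $F_f$ and the distribution $P_x$ are defined in Section 4.2.
>
> **Prover**
> 1. Draw a sample $S$ of $O(n/\gamma^2)$ constraints. Find $x\in\Delta(\Sigma)^n$ minimizing $\mathbb E_{z\sim S}F_f(x_z)$.
> 2. Convert $O(n/\gamma^2)$ fresh constraints into samples from $P_x$. Compute the estimate $Q$ of Section 4.1.
> 3. Send $(x,Q)$.
>
> **Verifier**
> 1. Reject unless $x\in\Delta(\Sigma)^n$ and $Q\in\Delta([n]\times\Sigma\times\{\pm1\})$.
> 2. Convert $O(\sqrt n/\gamma^2)$ constraints into samples from $P_x$.
> 3. Run the tester of Theorem 10 against $Q$, and reject if it rejects.
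> 4. Output $b(Q)$, as defined in (14).

## Appendix B: Concentration of Measure

*Proof of Lemma 7.* Draw $M$ independent uniform tuples from $[N]^k$. There are $2^{kN}$ choices of $\{0,1\}$-valued functions $p_1,\dots,p_k$. By Hoeffding's inequality, the drawn tuples satisfy (4) with error $\zeta/2$ for all these choices, except with probability $2^{kN+1}e^{-M\zeta^2/2}$. This is less than $1/2$ when $C$ is large. The difference in (4) is linear in each $p_i$ separately, so the same bound holds for all $[0,1]$-valued functions.

Call a drawn tuple *bad* if it has a repeated entry, shares two elements with another drawn tuple, or meets more than $32k^2M/(\zeta N)$ other drawn tuples. A tuple meets at most $k^2M/N$ others in expectation. So it is bad with probability at most
$$\frac{k^2}{N}+\frac{k^4M}{N^2}+\frac{\zeta}{32}.$$
Since $N\ge C^2$ and $M/N^2\le1/C$, this is at most $\zeta/8$ when $C$ is large. By Markov's inequality, with probability at least $1/2$ there are at most $\zeta M/4$ bad tuples.

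Fix an outcome with both properties, and delete the bad tuples. The remaining set $E$ is linear and has size at least $M/2$. Each element occurs in at most $1+32k^2M/(\zeta N)\le CM/N$ of its tuples. The deletion changes the average of any $[0,1]$-valued function by at most $\zeta/4$, so (4) holds. ∎

*Proof of Lemma 8.* We use decoupling and Gaussian comparison, as in the proof of the Hanson–Wright inequality by Rudelson and Vershynin (2013).

Give each $j\in[N]$ an independent uniform color in $[k]$. Let $Z'$ be the part of the sum $Z$ over tuples $e$ in which $e_i$ has color $i$ for every $i$. The entries of each tuple are distinct, so $Z$ is the expectation of $k^kZ'$ over the coloring. By Jensen's inequality, it suffices to bound $\mathbb Ee^{b'Z'}$ for each fixed coloring, where $b'=k^kb$.

Choose distinct $i,i'\in S$, and condition on the vectors of all indices whose color is neither $i$ nor $i'$. Let $Y$ list the variables $X^i_j$ for $j$ of color $i$, and let $Y'$ list the variables $X^{i'}_j$ for $j$ of color $i'$. Then $Z'=Y^{\top}AY'$ for a fixed matrix $A$. Because $E$ is linear, each entry of $A$ comes from at most one tuple and has absolute value at most $1$. Hence $\|A\|_F^2\le|E|$.

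The entries of $Y$ and $Y'$ are independent, have mean zero and lie in $[-1,1]$. For a standard Gaussian vector $\xi$ and any fixed vector $u$, Hoeffding's lemma gives $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2/2}=\mathbb Ee^{\langle u,\xi\rangle}$. Apply this to $Y$, and then to $Y'$ with an independent Gaussian vector $\xi'$. If $s_1,s_2,\dots$ are the singular values of $A$, we obtain
$$\mathbb Ee^{b'Y^\top AY'}\le\mathbb Ee^{b'\xi^\top A\xi'}=\prod_l(1-b'^2s_l^2)^{-1/2}\le e^{b'^2\|A\|_F^2}\le e^{k^{2k}b^2|E|}.$$
Here we used $b'^2s_l^2\le1/2$, together with the inequality $(1-s)^{-1/2}\le e^s$ for $s\in[0,1/2]$. ∎
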